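# Either Shift but Not Both: What Robust Clustering Keeps Together in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning (FL) trains one model per group of clients. FedRC (Guo, Tang and Lin, 2024) forms the groups with an objective meant to detect concept shift while ignoring simultaneous label and feature shift. We ask which groupings this objective actually prefers, and answer at the population level through an exact dual formula. When the clusters have full support, a partition is optimal if and only if one of two conditions holds: all clusters share the label marginal and contain only feature shifts, or all clusters share the feature marginal and contain only label shifts. We bound the optimality gap from both sides, with constants independent of the alphabet sizes and the number of clients. When labels are noisy and feature shift dominates, we compute the optimum exactly and show that it fits each client's label skew in full. Finally, for almost all client sizes, no other normalization by cluster marginals tolerates both shifts within a cluster.

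## 1 Introduction

In FL, clients train models together without exchanging data. When their distributions differ, clustered FL lets an objective function decide which clients share a model.

**Three kinds of shift.** Two clients may differ by:

- *label shift*, which changes $P(y)$ and preserves $P(x|y)$;
- *feature shift*, which changes $P(x)$ and preserves $P(y|x)$;
- *concept shift*, which changes the relation between $x$ and $y$ in a way the other two do not explain.

**The robust clustering objective.** Guo et al. (2024) argue that clusters should follow concepts alone. Their algorithm FedRC scores a sample under cluster $k$ by $P_k(x,y)/(P_k(x)P_k(y))$, where the denominator is meant to cancel both marginal shifts. They support this with experiments and conjecture that surplus clusters become empty. Their theorems concern convergence and do not say which clusterings score best. We ask exactly when a given partition of the clients cannot be beaten.

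**One shift at a time.** For clusters of full support, the answer is:

> *The objective tolerates feature shift or label shift, and the whole federation must make the same choice.*

The reason is geometric. Divide each client's distribution by the score of its cluster. Optimality forces every mixture of these quotients to be a product distribution, and a convex set of product distributions must keep one factor fixed.

**Contributions.**

- We give a dual formula for the value of FedRC's best fixed point (Theorem 4.1).
- We characterize the optimal partitions and bound the gap of the others from both sides (Theorem 4.2).
- We identify an open regime in which the normalization leaves the optimal predictions exactly those of FedEM (Theorem 4.4).
- We show that the obstruction applies to every normalization by cluster marginals (Theorem 4.6).

## 2 Related Works

**Clustered FL.** Existing guarantees assume separated cluster optima (Ghosh et al., 2020) or a mixture model with a common feature marginal (FedEM; Marfoq et al., 2021). Werner et al. (2023) give examples on which loss-based and gradient-based clustering fail. FLUX (Fenoglio et al., 2025) clusters descriptors of the client distributions under several kinds of shift. We know of no earlier necessary and sufficient condition for FedRC's objective to prefer a partition.

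**Simultaneous shifts.** A sequence of label and feature shifts multiplies a distribution by a function $a(x)b(y)$. This is the factorizable joint shift of He et al. (2022), studied by Tasche (2022, 2026), and it gives a natural meaning to "same concept". Our theorems apply to arbitrary partitions, so they do not depend on that definition.

**Tools.** Lemma 3.1 adapts the free-energy view of EM (Neal and Hinton, 1998). Concave envelopes for auxiliary variables go back to Witsenhausen and Wyner (1975), and testing a mixture by adding a small component to Lindsay (1983). Lemma B.1 is a finite instance of the entropic duality in Liu et al. (2018). Our dual formula resembles the entropy of a convex corner (Csiszár et al., 1990).

## 3 Revisiting FedRC: An Information-Theoretic Perspective

**Setting.** Features and labels range over finite sets. Client $i\in\{1,\dots,M\}$ has weight $\pi_i>0$ and distribution $P_i$, with marginals $\mu_i$ and $\nu_i$. The triple $(S,X,Y)$ has law $\mathbb P(i,x,y)=\pi_iP_i(x,y)$, with support $\mathcal A$ and label marginal $\nu$. We write $S'$ for an independent copy of $S$, $D$ for relative entropy, and $\|\cdot\|$ for the $\ell^1$ norm.

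**The population algorithm.** We give FedRC unlimited data and unrestricted classifiers, fitted exactly. An assignment $\gamma_k(i,x,y)=\Pr(Z=k\mid i,x,y)$ defines a cluster variable $Z$ and the quantities

$$
\omega_{ik}=\Pr(Z=k\mid S=i),\qquad s_k(y|x)=\Pr(y\mid x,Z=k),\qquad \mathcal I_k(x,y)=\frac{s_k(y|x)}{\Pr(y\mid Z=k)} .
$$

The denominator is the constant $C_{y,k}$ of Guo et al. Where $\mathcal I_k$ is undefined, any nonnegative value may be used. FedRC's update and objective are

$$
\gamma_k(i,x,y)\leftarrow\frac{\omega_{ik}\mathcal I_k(x,y)}{\sum_n\omega_{in}\mathcal I_n(x,y)},\qquad 
\mathcal L(\gamma)=\mathbb E\ln\sum_k\omega_{Sk}\,\mathcal I_k(X,Y).
$$

Client $i$ predicts with $\sum_k\omega_{ik}s_k$. We rank the fixed points of the update by $\mathcal L$.

**Lemma 3.1 (Potential of FedRC).** *Let*
$$F(\gamma)=I(X;Y\mid Z)-I(Z;X,Y\mid S).$$
*At every fixed point, $\mathcal L=F$. For each number $K$ of clusters, every maximizer of $F$ is a fixed point.*

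The proof is in Appendix A. Thus the best fixed point with $K$ clusters has value $\max F$. Let $\mathcal L^\star$ be the supremum of these values over $K$.

**Partitions.** A partition puts client $i$ in block $c(i)$. Write $C=c(S)$. Block $c$ has pooled distribution $\bar P_c$, marginals $\bar\mu_c,\bar\nu_c$, and score $\mathcal I_c=\bar P_c/(\bar\mu_c\otimes\bar\nu_c)$. Every partition is a fixed point with value $I(X;Y\mid C)$. Its *gap* is
$$G(C)=\mathcal L^\star-I(X;Y\mid C)\ge0 .$$

## 4 Our Approach: Duality over Mixtures of Clients

### 4.1 The optimal value

Call nonnegative functions $q_1,\dots,q_M$ of $(x,y)$ *admissible* if every convex combination $q_w=\sum_iw_iq_i$ lies pointwise below some product of two probability vectors. The product may depend on $w$.

**Theorem 4.1 (Dual formula).** *For every federation,*
$$
\mathcal L^\star=\min_{q\ \mathrm{admissible}}\ \mathbb E\ln\frac{P_S(X,Y)}{q_S(X,Y)} .
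$$

The proof is in Appendix B. For one client this is the usual formula for mutual information as a distance to the product distributions.

### 4.2 Which partitions are optimal

Consider two conditions on a partition.

- **(F)** All blocks have the same label marginal, and clients in a block share $P(y|x)$.
- **(L)** All blocks have the same feature marginal, and clients in a block share $P(x|y)$.

They say, respectively, that the following quantities vanish:
$$
J_F=I(C;Y)+I(S;Y\mid X,C),\qquad J_L=I(C;X)+I(S;X\mid Y,C).
$$

**Assumption 1 (Full support).** Every $\bar P_c$ is strictly positive. Put $\delta=\min_{c,x,y}\mathcal I_c(x,y)\in(0,1]$.

Individual clients may still have zeros. Let $\tilde P_i=P_i/\mathcal I_{c(i)}$. Minimizing over probability vectors, define
$$
d_F=\min_{(\xi_i),\,\zeta}\mathbb E\|\tilde P_S-\xi_S\otimes\zeta\|,\qquad 
d_L=\min_{\xi,\,(\zeta_i)}\mathbb E\|\tilde P_S-\xi\otimes\zeta_S\| .
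$$
These also vanish exactly under (F) and (L), respectively.

**Theorem 4.2 (Either shift but not both).** *Under Assumption 1,*
$$
\frac{\delta}{83}\,\min\{d_F,d_L\}^2\ \le\ G(C)\ \le\ \min\{J_F,J_L\}. \tag{1}
$$
*The upper bound needs no assumption. Under Assumption 1 the following are equivalent:*

1. *$G(C)=0$.*
2. *The partition, with one empty cluster added, is a local maximum of $F$.*
3. *(F) or (L) holds.*

*If $I(C;X)=0$ or $I(C;Y)=0$, every assignment satisfies*
$$I(Z;S\mid C)\ge F(\gamma)-I(X;Y\mid C).\tag{2}$$

The proof is in Appendix C. It also shows that $G(C)\ge (p^5/1660)\min\{J_F,J_L\}$ whenever all values of $\mathbb P$ are at least $p$. So the upper bound has the right order.

By (2), when the blocks share a marginal, any better solution gives different weights to clients of the same block. For example, take a strictly positive client, a nontrivial label shift of it, and a nontrivial feature shift of it. However small the shifts are, the best two-cluster fixed point does not give these three clients the same weights.

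**Remark 4.3 (Clean benchmarks).** We always have $G(C)\le I(C;Y)+H(Y\mid X,C)$. In the image benchmarks of Guo et al., each concept has nearly balanced, nearly noiseless labels. The concept partition is then nearly optimal, which is consistent with their results.

### 4.3 When feature shift dominates

FedEM maximizes $\mathbb E\ln\sum_k\omega_{Sk}s_k(Y|X)$. With enough clusters it therefore fits every local posterior, including its label skew. FedRC's denominator is meant to prevent this. Put $\bar d=\frac12\mathbb E\|\mu_S-\mu_{S'}\|$.

**Theorem 4.4 (Collapse to FedEM).** *Suppose that, for some $\kappa>0$ and all $i,j,x,y$,*
$$
P_i(x,y)\ge\kappa\,\mu_i(x)\nu(y),\qquad |\nu_i(y)-\nu_j(y)|\le\frac{\kappa\bar d}{16}\,\nu(y).
$$
*Then $\mathcal L^\star=I(Y;X,S)$, and $M(M+1)/2$ clusters attain it. Hence $G(C)=J_F$ for every partition. Every fixed point of value $\mathcal L^\star$ satisfies*
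$$
\sum_k\omega_{ik}s_k(y|x)=P_i(y|x)\qquad\text{whenever }\mu_i(x)>0,
$$
*so it is also a global optimum of FedEM.*

The proof, in Appendix D, builds clusters whose labels are perfectly balanced. Inside each cluster, the classifier recognizes the client from its features and restores that client's label skew.

**Remark 4.5 (One concept can occupy $M$ clusters).** Take binary labels and strictly positive clients with common odds $o(x)=P(1|x)/P(0|x)$, equal label marginals, and $\bar d>0$. Reweight label 1 at client $i$ by distinct factors $\beta_i$ close to 1. Theorem 4.4 applies by continuity.

If $o$ takes at least $M$ values, the functions $P_i(0|x)=1/(1+\beta_io(x))$ are linearly independent, by Cauchy's determinant. Every solution of value $\mathcal L^\star$ then has at least $M$ nonempty clusters, although there is one concept. So the conjectured emptying of surplus clusters fails at the best fixed point.

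### 4.4 No other normalization helps

Let $\Psi$ be any real function of a pair of marginals, and define
$$
F_\Psi=-H(X,Y\mid Z)+\sum_k\Pr(Z=k)\,\Psi\big(P_{X|Z=k},P_{Y|Z=k}\big)-I(Z;X,Y\mid S).
$$
The choice $\Psi(\xi,\zeta)=\alpha H(\xi)+\beta H(\zeta)$ corresponds to the score $P_k(x,y)/(P_k(x)^\alpha P_k(y)^\beta)$. FedRC is $(\alpha,\beta)=(1,1)$, FedEM is $(1,0)$, and joint likelihood is $(0,0)$. Arbitrary penalties on unbalanced marginals are also covered.

**Theorem 4.6 (Impossibility).** *Let all $P_i$ be strictly positive. Let $B$ be a set of clients that neither all share $P(y|x)$ nor all share $P(x|y)$. For Lebesgue-almost every $\pi$, simultaneously for all $\Psi$, no partition with $B$ as a block is a local maximum of $F_\Psi$ once an empty cluster is added.*

The proof is in Appendix E. For a single cluster and generic client sizes, FedRC therefore already tolerates everything that any such objective can.

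## 5 Closed-Form Examples

Clients are indexed by three signs $(c,\sigma,\tau)$, representing concept, style and label skew. Let $j(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)$, so that $t^2/2\le j(t)\le t^2$.

**Small simultaneous shifts weigh as much as a concept shift.** Take equal client weights, signs $x_1,x_2,y$, parameters $\theta\in[0,1)$ and $a,b\in[0,1]$, and
$$
P_{c\sigma\tau}(x_1,x_2,y)=\tfrac18(1+\theta c\,x_1y)(1+a\sigma x_2)(1+b\tau y).
$$
The concept partition has value $j(\theta)$, against $0$ for a single cluster. It has $\delta=1-\theta$, $d_F=b$, $d_L=a$, $J_F\le j(b)$ and $J_L=j(a)$. Hence
$$
\tfrac{1-\theta}{83}\min(a,b)^2\le G(C)\le j(\min(a,b)).
$$
Two shifts of size $\varepsilon$ thus offer a gain of order $\varepsilon^2$, as does a concept shift of size $\varepsilon$.

**Knowing the number of concepts does not suffice.** Partition the same clients by $k=\sigma\tau$. The pooled distributions are $\frac18(1+k\,ab\,x_2y)$, and the value is $j(ab)$. This beats the concept partition whenever $ab>\theta$, although it is independent of the concept. Its classifiers have accuracy $1/2$ on each concept's pooled distribution. For $\theta=0$ and $a=1$, it attains the upper bound in (1).

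**Small shifts can destabilize without a spare cluster.** Now let $x$ be a single sign, let $\theta,a,b\in(0,1)$, and let
$$\mathbb P=2^{-5}(1+\theta cxy)(1+a\sigma x)(1+b\tau y).$$
For a client $i$ with $c\sigma\tau=-1$,
$$
\Lambda:=\mathbb E_{P_i}[\mathcal I_{-c}/\mathcal I_c]=\frac{1+\theta ab}{1-\theta ab}>1.
$$
Move mass $t$ of this client, distributed as $n=P_i\mathcal I_{-c}/(\Lambda\mathcal I_c)$, to the other concept's cluster. To first order $F$ changes by
$$t\big[H(n)+\mathbb E_n\ln\mathcal I_{-c}-\mathbb E_n\ln(\mathcal I_c/P_i)\big]=t\ln\Lambda>0.$$
So the concept partition is not a local maximum even with exactly two clusters.

## 6 Conclusion, Limitations, and Future Works

On clusters of full support, dividing by the cluster marginals cancels either marginal shift alone, and generically no function of those marginals cancels both. Client-specific logit offsets lie outside this class. They can represent every factorizable shift, by the posterior correction formula of Tasche (2022).

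Our results concern population optima with finite alphabets and unrestricted classifiers. They do not say which fixed point a particular run reaches. The lower bound in (1) lets the number of clusters vary, and the equivalence in Theorem 4.2 uses one spare cluster. A characterization with no spare cluster remains open.

## A Proof of Lemma 3.1

We have $F=\mathbb E\ln(\omega_{SZ}\mathcal I_Z/\gamma_Z)$. At a fixed point the ratio equals $\sum_n\omega_{Sn}\mathcal I_n$, so $F=\mathcal L$.

For a nonnegative measure $m$ on $\mathcal A$ of mass $|m|$, define
$$
\phi(m)=|m|\,\big[I(X;Y)+H(X,Y\mid S)\big],
$$
with the bracket evaluated under $m/|m|$, and $\phi(0)=0$. Assignments correspond to decompositions $\mathbb P=\sum_km_k$ with $m_k=\gamma_k\mathbb P$, and
$$F=\sum_k\phi(m_k)-H(X,Y\mid S).\tag{3}$$
With $\eta(t)=-t\ln t$ and subscripts denoting marginals,
$$
\phi(m)=\sum\eta(m)+\sum\eta(m_X)+\sum\eta(m_Y)-\sum\eta(m_{XY})-\sum\eta(m_S)-\eta(|m|).
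$$
So $F$ is continuous and has a maximizer. At an atom $z=(i,x,y)$ with $m_k(z)>0$,
$$
\partial_z\phi(m_k)=\ln\frac{\omega_{ik}\,\mathcal I_k(x,y)}{\gamma_k(z)\,P_i(x,y)}.\tag{4}
$$

Let $\gamma$ be a maximizer and fix $z\in\mathcal A$. Moving mass at $z$ between clusters shows that (4) is the same for all $k$ with $\gamma_k(z)>0$.

Suppose $\gamma_k(z)=0$ and $\omega_{ik}>0$. Adding mass $t$ at $z$ to $m=m_k$ changes $\phi$ by $N\,t\ln(1/t)+O(t)$, where
$$N=1+\mathbf 1\{m_X(x)=0\}+\mathbf 1\{m_Y(y)=0\}-\mathbf 1\{m_{XY}(x,y)=0\}\ge0.$$
Removing this mass from another cluster costs $O(t)$, so $N=0$. This means that $\mathcal I_k(x,y)$ is defined and equals $0$. Hence $\gamma_k(z)$ is proportional to $\omega_{ik}\mathcal I_k(x,y)$ across all $k$. ∎

## B Proof of Theorem 4.1

**Lemma B.1.** *Let $h\ge0$ be a nonzero function of $(x,y)$. Suppose that $\Gamma(Q):=H(Q_X)+H(Q_Y)+\mathbb E_Q\ln h\le0$ for every distribution $Q$ on the support of $h$. Then $h$ lies below a product distribution.*

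*Proof.* Let $Q$ maximize $\Gamma$, and let $h(x,y)>0$. The derivative of $\Gamma$ toward the point mass at $(x,y)$ is
$$\ln\frac{h(x,y)}{Q_X(x)Q_Y(y)}-\Gamma(Q),$$
read as $+\infty$ if the denominator vanishes. It is nonpositive, so $h\le e^{\Gamma(Q)}Q_X\otimes Q_Y\le Q_X\otimes Q_Y$. ∎

Write $\langle m,\ln q\rangle=\sum_{\mathcal A}m(i,x,y)\ln q_i(x,y)$.

**Lemma B.2.** *Let $q$ be positive on $\mathcal A$ and zero elsewhere. Let $w$ be a probability vector and $Q$ a distribution on the support of $q_w$. Then $m=Q\,w_iq_i/q_w$ is a distribution on $\mathcal A$ with $m_{XY}=Q$, and*
$$\phi(m)+\langle m,\ln q\rangle\ge H(Q_X)+H(Q_Y)+\mathbb E_Q\ln q_w.$$

*Proof.* Write $\phi(m)=H(Q_X)+H(Q_Y)+H_m(S\mid X,Y)-H(m_S)$. Substituting $H_m(S\mid X,Y)=-\mathbb E_m\ln(w_Sq_S/q_w)$ shows that the left side exceeds the right by $D(m_S\|w)$. ∎

**Every admissible family gives an upper bound.** We may assume $q>0$ on $\mathcal A$, since otherwise its value is infinite. Let $m$ be a distribution on $\mathcal A$, and put $w=m_S$ and $Q=m_{XY}$. Choose a product distribution $U\ge q_w$. By the log-sum inequality,
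$$
-H_m(X,Y\mid S)-\langle m,\ln q\rangle=\sum m\ln\frac{m}{w_iq_i}\ge\sum Q\ln\frac Q{q_w}\ge D(Q\|U)\ge I_Q(X;Y).
$$
Thus $\phi(m)\le-\langle m,\ln q\rangle$, and homogeneity extends this to all $m\ge0$. Summing in (3) gives $F\le\mathbb E\ln(P_S/q_S)$.

**Some admissible family gives equality.** Let $\hat\phi(m)$ be the supremum of $\sum_k\phi(m_k)$ over finite decompositions $m=\sum_km_k$. It is finite, positively homogeneous and superadditive, hence concave.

The point $\mathbb P$ is interior to $\mathbb R_+^{\mathcal A}$, so $\hat\phi$ has a supergradient $\ell$ there. By homogeneity, $\hat\phi(\mathbb P)=\langle\mathbb P,\ell\rangle$, and so $\phi(m)\le\langle m,\ell\rangle$ for all $m$.

Put $q=e^{-\ell}$ on $\mathcal A$ and $q=0$ elsewhere. By (3), $\mathcal L^\star=\mathbb E\ln(P_S/q_S)$. By Lemma B.2, every $q_w$ satisfies the hypothesis of Lemma B.1. So $q$ is admissible. ∎

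## C Proof of Theorem 4.2

**Lemma C.1.** *For any vectors $\xi_i$ and $\zeta_i$,*
$$\mathbb E\|\xi_S-\xi_{S'}\|\cdot\mathbb E\|\zeta_S-\zeta_{S'}\|\le2\,\mathbb E\big[\|\xi_S-\xi_{S'}\|\,\|\zeta_S-\zeta_{S'}\|\big].$$

*Proof.* Both sides are bilinear in the two distances, and $|s-s'|=\int|\mathbf 1\{s>t\}-\mathbf 1\{s'>t\}|\,dt$. So it suffices to treat indicators of two sets $A,B$ of clients.

Let $p_{11},p_{10},p_{01},p_{00}$ be the probabilities of the four cells they determine. Complementing $B$ if necessary, assume the indicators are nonnegatively correlated. Then $\pi(A)\pi(B)\le p_{11}$ and $\pi(A^c)\pi(B^c)\le p_{00}$. The left side is $4\pi(A)\pi(A^c)\pi(B)\pi(B^c)\le4p_{11}p_{00}$, and the right side is $4(p_{11}p_{00}+p_{10}p_{01})$. ∎

**Step 1: the upper bound and (2).** The chain rule gives
$$
I(Y;X,S)-F=I(Z;Y)+I(Z;X\mid S)+I(S;Y\mid X,Z)\ge0.\tag{5}
$$
Since $I(Y;X,S)=I(X;Y\mid C)+J_F$, we get $G\le J_F$. Exchanging $X$ and $Y$ gives $G\le J_L$.

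Next, $I(Z;X,Y\mid S)\ge I(Z;X,Y\mid C)-I(Z;S\mid C)$. Applying (5) with $C$ in place of $S$ yields
$$F\le I(Y;X,C)+I(Z;S\mid C)=I(X;Y\mid C)+I(C;Y)+I(Z;S\mid C).$$
This and its mirror image prove (2).

**Step 2: a small gap makes $\tilde P$ nearly admissible.** Let $q$ be optimal in Theorem 4.1, so that $G=\mathbb E\ln(\tilde P_S/q_S)$.

Fix a block $c$, with conditional client weights $\pi_{i|c}$. Put $V=\bar\mu_c\otimes\bar\nu_c$ and $\bar q=\sum_i\pi_{i|c}q_i$, which is positive by Assumption 1. Choose a product distribution $U\ge\bar q$. For each $(x,y)$, define two distributions on the block by
$$\alpha_i=\pi_{i|c}P_i/\bar P_c,\qquad\beta_i=\pi_{i|c}q_i/\bar q.$$
Then $\pi_{i|c}\tilde P_i=V\alpha_i$. In particular, $\tilde P$ averages to $V$ over the block.

The function $\ln(V/U)$ is a function of $x$ plus a function of $y$, so it has the same mean under $\bar P_c$ and $V$. Therefore
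$$
\mathbb E\Big[\ln\frac{\tilde P_S}{q_S}\,\Big|\,C=c\Big]=D(V\|U)+\mathbb E_{\bar P_c}\Big[\ln\frac U{\bar q}+D(\alpha\|\beta)\Big].
$$
The first term and the last integrand are nonnegative. Since $\bar P_c\ge\delta V$ and $\delta\le1$, the right side is at least
$$
\delta\,\mathbb E_V\Big[\ln\frac V{\bar q}+D(\alpha\|\beta)\Big]=\delta\sum_i\pi_{i|c}\sum_{x,y}\tilde P_i\ln\frac{\tilde P_i}{q_i}.
$$

Let $1-\epsilon_i$ be the mass of $q_i$, and let $\epsilon=\mathbb E\epsilon_S\in[0,1)$. Both $\pi_i\tilde P_i$ and $\pi_iq_i/(1-\epsilon)$ are distributions on triples $(i,x,y)$. Let $\rho$ be their $\ell^1$ distance. Averaging over blocks and applying Pinsker's inequality gives
$$
G/\delta\ \ge\ \rho^2/2-\ln(1-\epsilon)\ \ge\ \rho^2/2+\epsilon.\tag{6}
$$
Choose product distributions $\xi_i\otimes\zeta_i\ge q_i$. By the triangle inequality,
$$\mathbb E\|\tilde P_S-\xi_S\otimes\zeta_S\|\le\rho+2\epsilon.\tag{7}$$

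**Step 3: one factor is nearly constant.** For any two clients, in the same block or not, put $N=\frac12(\xi_i\otimes\zeta_i+\xi_j\otimes\zeta_j)$. The function $\frac12(q_i+q_j)$ has mass $1-\frac12(\epsilon_i+\epsilon_j)$. It lies below $N$ and below some product distribution $U'$. So $\|N-U'\|\le\epsilon_i+\epsilon_j$.

Taking marginals gives $\|N-N_X\otimes N_Y\|\le3(\epsilon_i+\epsilon_j)$. Since $N-N_X\otimes N_Y=\frac14(\xi_i-\xi_j)\otimes(\zeta_i-\zeta_j)$, we obtain
$$\|\xi_i-\xi_j\|\,\|\zeta_i-\zeta_j\|\le12(\epsilon_i+\epsilon_j).$$

By Lemma C.1, $\mathbb E\|\xi_S-\xi_{S'}\|\cdot\mathbb E\|\zeta_S-\zeta_{S'}\|\le48\epsilon$. One factor is therefore at most $7\sqrt\epsilon$. Suppose it is the second, and take $\zeta=\mathbb E\zeta_S$. Jensen's inequality, (7), Cauchy–Schwarz and (6) give
$$
d_F\le\rho+2\epsilon+7\sqrt\epsilon\le\rho+9\sqrt\epsilon\le\sqrt{83(\rho^2/2+\epsilon)}\le\sqrt{83\,G/\delta}.
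$$
The other case bounds $d_L$. This proves (1).

**Step 4: statements 1 and 3 are equivalent.** If (F) holds, then $\tilde P_i=\mu_i\otimes\nu$ and $d_F=J_F=0$.

Conversely, suppose $d_F=0$, so that $\tilde P_i=\xi_i\otimes\zeta$. Averaging over a block gives $\bar\nu_c=\zeta$. Multiplying by $\mathcal I_c$ gives $P_i=\xi_i(x)\bar P_c(y|x)$, so (F) holds. The same argument applies to (L), and (1) gives the equivalence.

**Step 5: statements 1 and 2 are equivalent.** Clearly 1 implies 2. Put $W(m)=\phi(m)+\langle m,\ln\tilde P\rangle$. By (3),
$$F(\gamma)-I(X;Y\mid C)=\sum_kW(m_k).$$
So $G>0$ implies $W(m)>0$ for some $m$.

On measures supported on the atoms of one block, $\phi$ is smooth near the restriction of $\mathbb P$ to that block. By (4), its gradient there is $-\ln\tilde P$. Hence moving $tm$ from the blocks into the empty cluster changes $F$ by
$$t\,W(m)+o(t).\tag{8}$$
This is positive for small $t$, so 2 fails.

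**Step 6: comparison of the bounds.** Suppose $\mathbb P\ge p$ everywhere, so that $p\le\mathcal I_c\le1/p$. Let $(\xi_i),\zeta$ attain $d_F$.

Averaging over blocks gives $\mathbb E\|\bar\nu_C-\zeta\|\le d_F$. Hence $\mathbb E\|\bar\nu_C-\nu\|\le2d_F$ and $\mathbb E\|\tilde P_S-\xi_S\otimes\bar\nu_C\|\le2d_F$. Multiplying by $\mathcal I_C$ gives $\mathbb E\|P_S-\xi_S(x)\bar P_C(y|x)\|\le2d_F/p$. Replacing $\xi_S$ by $\mu_S$ at most doubles this distance.

The two terms of $J_F$ are relative entropies with respect to distributions bounded below by $p^2$. Using $D(P\|Q)\le\|P-Q\|^2/\min Q$, we get $J_F\le20d_F^2/p^4$, and likewise for $J_L$. Since $\delta\ge p$, (1) gives $G\ge(p^5/1660)\min\{J_F,J_L\}$. ∎

## D Proof of Theorem 4.4

By (5), it suffices to construct $Z$ such that
$$Z\perp Y,\qquad Z\perp X\mid S,\qquad S\perp Y\mid(X,Z).\tag{9}$$
Every optimal assignment must then satisfy (9). Its last two conditions give $P_i(y|x)=\sum_k\omega_{ik}s_k(y|x)$.

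**Step 1: routing the label skew.** Put $d_{ij}=\frac12\|\mu_i-\mu_j\|$. We find functions $u_{ij}=-u_{ji}$ of $y$ with
$$
\sum_j\pi_ju_{ij}=\nu_i-\nu,\qquad\sum_yu_{ij}(y)=0,\qquad|u_{ij}|\le\tfrac\kappa4d_{ij}\,\nu.\tag{10}
$$

We use Gale's theorem (1957). In an undirected network with supplies summing to zero, a flow within the capacities and with those net outflows exists if the supply of every vertex set is at most the capacity of its boundary.

Fix $y$. Give client $i$ the supply $\pi_i(\nu_i(y)-\nu(y))$, and edge $ij$ the capacity $\frac\kappa8\pi_i\pi_jd_{ij}\nu(y)$. For a proper nonempty set $A$, let $d_A=\mathbb E[d_{SS'}\mid S\in A,S'\notin A]$. By the triangle inequality, the mean distance within either side is at most $2d_A$, so $\bar d\le2d_A$. The supply of $A$ is
$$
\sum_{i\in A,\,j\notin A}\pi_i\pi_j(\nu_i(y)-\nu_j(y))\le\pi(A)\pi(A^c)\frac{\kappa\bar d}{16}\nu(y)\le\pi(A)\pi(A^c)\frac{\kappa d_A}{8}\nu(y),
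$$
and the last expression is its boundary capacity.

Write the resulting flow as $\pi_i\pi_ju^0_{ij}(y)$. Then $u_{ij}=u^0_{ij}-\nu\sum_{y'}u^0_{ij}(y')$ satisfies (10).

**Step 2: one cluster per pair.** Put $t=\kappa/2\le1/2$. For $i<j$ with $d_{ij}>0$, let $E=\{x:\mu_i(x)>\mu_j(x)\}$ and
$$
g_{ij}(x)=\frac{2\cdot\mathbf 1_E(x)-\mu_i(E)-\mu_j(E)}{d_{ij}},\qquad s_{\{i,j\}}(y|x)=\nu(y)+\frac{g_{ij}(x)\,u_{ij}(y)}t .
$$
If $d_{ij}=0$, put $s_{\{i,j\}}=\nu$.

Since $|g_{ij}|\le2/d_{ij}$, (10) shows that $s_{\{i,j\}}$ is a conditional distribution bounded by $2\nu$. The mean of $g_{ij}$ is $1$ under $\mu_i$ and $-1$ under $\mu_j$. So the label marginal of $s_{\{i,j\}}$ is $\nu+u_{ij}/t$ under $\mu_i$ and $\nu+u_{ji}/t$ under $\mu_j$.

**Step 3: one cluster per client.** Client $i$ gives weight $t\pi_j$ to each cluster $\{i,j\}$. It gives the remaining weight $r_i=1-t(1-\pi_i)$ to its own cluster, whose classifier is defined on the support of $\mu_i$ by
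$$r_i\,s_{\{i\}}(y|x)=P_i(y|x)-\sum_{j\ne i}t\pi_j\,s_{\{i,j\}}(y|x).$$
This is nonnegative because $P_i(y|x)\ge\kappa\nu(y)=2t\nu(y)$.

Draw $S\sim\pi$. Given $S$, draw $X\sim\mu_S$ and, independently, $Z$ with these weights. Finally draw $Y\sim s_Z(\cdot|X)$. Then $(S,X,Y)\sim\mathbb P$, and the last two conditions in (9) hold by construction.

Cluster $\{i,j\}$ receives equal mass from $i$ and $j$, so its label marginal is $\nu$. By (10), the label marginal of cluster $\{i\}$ is
$$
\frac1{r_i}\Big(\nu_i-\sum_{j\ne i}\pi_j(t\nu+u_{ij})\Big)=\nu .
$$
Hence $Z\perp Y$. ∎

## E Proof of Theorem 4.6

Suppose a partition with block $c=B$, together with an empty cluster, is a local maximum of $F_\Psi$. Let $w$ be a probability vector on $B$, and put $P_w=\sum_iw_iP_i$. Let $Q$ be any distribution with marginals $\bar\mu_c,\bar\nu_c$.

Take $m$ from Lemma B.2 with $q=\tilde P$, and move $tm$ into the empty cluster. Both pieces of the block have marginals $\bar\mu_c,\bar\nu_c$. Therefore $F_\Psi$ changes by exactly the same amount as $F$, whatever $\Psi$ is. By (8) and Lemma B.2,
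$$0\ge W(m)\ge\mathbb E_Q\ln(P_w/\bar P_c).$$

Fix $i\in B$ and choose $w$ so that $P_w=\bar P_c+s(P_i-\bar P_c)$. This is possible for small $s$ of either sign. Differentiating at $s=0$ gives $\mathbb E_Q[P_i/\bar P_c]=1$.

For a rectangle $\{x,x'\}\times\{y,y'\}$, write
$$\square h=h(x,y)+h(x',y')-h(x,y')-h(x',y).$$
Perturbing $Q=\bar P_c$ by this sign pattern preserves the marginals. So
$$
\square\Big(P_i\Big/\sum_{j\in B}\pi_jP_j\Big)=0\qquad\text{for all }i\in B\text{ and all rectangles.}\tag{11}
$$
The left sides are homogeneous rational functions of $\pi$. They depend neither on $\Psi$ nor on the other blocks. If one is not identically zero, (11) holds only on a null set of weights, and we are done.

Suppose they all vanish identically. Fix $i,j\in B$ and put $h=P_i/P_j$. Letting $\pi$ approach $e_j+se_i$ gives $\square\big(h/(1+sh)\big)=0$ for all $s\ge0$. Expanding at $s=0$ gives $\square h=\square(h^2)=0$.

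The first identity says that $h=f(x)+g(y)$. The second then says that $(f(x)-f(x'))(g(y)-g(y'))=0$ for all rectangles. So $h$ depends on $x$ alone or on $y$ alone. Thus every two clients in $B$ share $P(y|x)$ or share $P(x|y)$.

Both relations are equivalence relations, and by hypothesis the first has at least two classes. Clients in different classes must share $P(x|y)$. Clients in the same class then do too, by comparison with a client of another class. So all of $B$ shares $P(x|y)$, a contradiction. ∎
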